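# Poisson–Kingman buffet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gibbs-type partition, and in the stable Indian buffet process, a block or feature seen $S$ times recurs with probability proportional to $S-\alpha$. For $\alpha\in(0,1)$, we determine all exchangeable feature allocations that have this property and a finite mean number of features per individual. The factor of proportionality may depend on the entire past, the features may be arbitrarily dependent, and no rule is imposed on new features. Apart from two degenerate types, these allocations are mixtures of the following models. A set of features has mass equal to a product of $\alpha$-stable Poisson weights times an entry of an Aldous–Hoover array, and the total mass is conditioned to be one. For partitions this is the Gnedin–Pitman theorem in the range $\alpha\in(0,1)$. In the same range, it classifies the loopless edge-exchangeable multigraphs with affine preferential attachment, and it yields feature frequency models that are singular to every mixture of stable Indian buffet processes.

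## 1 Introduction

Gnedin and Pitman (2006) showed that a Gibbs-type partition with discount $\alpha\in(0,1)$ is a mixture of Poisson–Kingman partitions, which are obtained by conditioning a stable subordinator on its total mass (Pitman, 2003). A simple prediction rule thus determines the whole latent structure. Heaukulani and Roy (2020) sought the corresponding class of feature allocations, namely exchangeable buffet processes, more general than the stable Indian buffet process (IBP), in which an old dish is taken with probability proportional to its count minus $\alpha$. In this article we identify that class, for $\alpha\in(0,1)$ and under a first moment condition.

### 1.1 Exchangeable feature allocations and the Gibbs rule

In the buffet description of a feature allocation (Broderick et al., 2013), customers $1,2,\dots$ each take finitely many dishes. Give the dishes independent uniform labels in $(0,1]$, and let $Z_n$ be the set taken by customer $n$. The allocation is exchangeable when the sequence $(Z_n)$ is. Write $Z_{[n]}=(Z_1,\dots,Z_n)$, and let $S_n(x)$ count the first $n$ customers who took dish $x$.

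We say that the allocation obeys the **Gibbs rule with discount $\alpha$** if, for every $n\ge1$, there is a function $Q_n$ of $Z_{[n]}$ such that

$$
\mathbb P(x\in Z_{n+1}\mid Z_{[n]})=(S_n(x)-\alpha)\,Q_n\qquad\text{for all }x\in Z_1\cup\dots\cup Z_n. \tag{1.1}
$$

Only the marginal probabilities of old dishes are constrained, and only up to a common factor. Gibbs-type partitions obey (1.1). So does the stable IBP of Teh and Görür (2009), with $Q_n=1/(n+\theta)$. By the tower property, the rule is preserved under mixtures.

Call an allocation **degenerate** if, almost surely, either no dish is taken twice or all dishes are taken by exactly the same customers. Degenerate exchangeable allocations obey (1.1) trivially.

### 1.2 The Poisson–Kingman buffet

Fix $\alpha\in(0,1)$. The model has three ingredients.

- **Weights.** Let $y_1>y_2>\cdots$ be the points of a Poisson process with intensity $\alpha y^{-1-\alpha}\,dy$. Write $y^I=\prod_{k\in I}y_k$.
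- **Interactions.** Independently, let $(U_J)$ be i.i.d. uniform variables indexed by the finite subsets of $\{0,1,2,\dots\}$. Put $W_I=f_{|I|}((U_J)_{\emptyset\ne J\subseteq I})\ge0$, where $f_{|I|}$ is unchanged by permuting the elements of $I$. In particular, $W_\emptyset$ is a constant.
- **Multiplicities.** Index $k$ stands for $d_k=d(U_{\{k\}})\in\mathbb N$ dishes, which are always taken together.

We let $W$ denote the whole parameter $(f,d)$. With sums over finite $I\subset\mathbb N=\{1,2,\dots\}$, set

$$
T=\sum_I W_I\,y^I,\qquad T'=\sum_I W_{I\cup\{0\}}\,y^I,\qquad 
\kappa_W=\alpha\,\mathbb E\Big[\Big(\frac{T'}{1-T}\Big)^{\alpha};\,T<1\Big].
$$

Call $W$ **admissible** if $T<\infty$ almost surely and $0<\kappa_W<\infty$. The **Poisson–Kingman buffet** with admissible parameter $W$ is obtained by conditioning on $T=1$ and letting the customers independently choose the set $I$ with probability $W_I\,y^I$. Section 3.2 defines this conditioning by an explicit formula.

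**Theorem 1.1.** *Let $\alpha\in(0,1)$. An exchangeable feature allocation with $\mathbb E|Z_1|<\infty$ obeys the Gibbs rule with discount $\alpha$ if and only if its law is a mixture of degenerate exchangeable allocations and Poisson–Kingman buffets with admissible parameters.*

The hypotheses involve no latent weights and no model for the dependence between dishes. Both the stable weights and the exchangeable array are forced by (1.1).

### 1.3 Outline and summary of results

Section 2 collects facts about stable weights and exchangeable arrays. Section 3 converts (1.1) into a scaling identity and proves the "if" part of Theorem 1.1. Sections 4 and 5 prove the converse. Section 6 specializes the theorem to partitions, graphs and feature frequency models. It also shows that the sequential scheme of Heaukulani and Roy (2020, §1.2) is exchangeable only in the Pitman–Yor case, apart from two trivial cases. A different construction is therefore needed.

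The closest earlier characterizations assume more structure. Battiston et al. (2018) showed that feature probability functions of the form $V_{n,k}\prod_lW_{m_l}U_{n-m_l}$ give only mixtures of IBPs and of beta–Bernoulli models. Camerlenghi and Favaro (2021) and Beraha et al. (2025) gave sufficientness postulates for models whose features are conditionally independent given their frequencies. Bloem-Reddy and Orbanz (2017) studied preferential attachment graphs generated one endpoint at a time, whose exchangeable members are encoded by Gibbs-type partitions. Products of random weights and interaction terms have been used as network models by Caron and Fox (2017) and Herlau et al. (2016). The idea that linear posterior means determine a prior goes back to Johnson and to Diaconis and Ylvisaker (1979).

## 2 Stable weights and exchangeable arrays

Throughout, test functions are measurable and nonnegative, and $\mu[F]$ or $\mu(F)$ denotes an integral.

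Consider arrays $C=(C_I)$ indexed by the finite subsets of $\mathbb N$, with entries in a Borel space. Call $C$ *dissociated* if it has the form $C_I=f_{|I|}((U_J)_{\emptyset\ne J\subseteq I})$ with symmetric $f_{|I|}$. The Aldous–Hoover theorem states that every array whose law is invariant under finite permutations of $\mathbb N$ is a mixture of dissociated arrays (Kallenberg, 2005, Thm. 7.22).

Let $\omega=(y,C)$, where $y_1>y_2>\dots>0$. A **stable array law** is a law $\Pi$ under which $y$ is Poisson with intensity $\lambda\alpha y^{-1-\alpha}dy$, for some $\lambda>0$, and $C$ is an independent dissociated array.

Define a kernel $K_N$ as follows. Give the indices $1,\dots,N$ fresh i.i.d. weights with the Pareto density $\alpha y_{N+1}^\alpha u^{-1-\alpha}$ on $(y_{N+1},\infty)$. Then renumber them in decreasing order of weight, permuting $C$ accordingly. In terms of $\Gamma_k=y_k^{-\alpha}$, this replaces $\Gamma_1,\dots,\Gamma_N$ by uniform order statistics on $(0,\Gamma_{N+1})$ and applies an independent uniform permutation of $[N]$ to $C$.

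The kernel depends only on $(y_k)_{k>N}$ and the orbit of $C$, and it preserves both. Hence

$$
K_N(F\,K_NH)=K_NF\,K_NH,\qquad K_NK_{N'}=K_{N'}K_N=K_{N'}\quad(N\le N').
$$

**Lemma 2.1.**

*(a) A stable array law $\Pi$ is invariant under every $K_N$, and $K_NF\to\Pi(F)$ $\Pi$-a.s. for bounded $F$. In particular, an event preserved by all $K_N$ has probability zero or one.*

*(b) A finite measure invariant under all $K_N$ is a mixture of stable array laws.*

*Proof.* (a) Invariance follows from the order statistics property of the Poisson process $(\Gamma_k)$ and the exchangeability of $C$. Thus $K_NF$ is a reverse martingale. By density in $L^1$, it suffices to identify its limit for $F=F_1(\Gamma_1,\dots,\Gamma_l)\,F_2((C_I)_{I\subseteq[l]})$, with both factors bounded and $F_1$ continuous.

For $N\ge l$ we have $K_NF=K_NF_1\,K_NF_2$. The first factor tends to $\Pi(F_1)$ because $N/\Gamma_{N+1}\to\lambda$. The second is an average over injections $[l]\to[N]$ in which terms with disjoint ranges are independent. Its mean is $\Pi(F_2)$ and its variance is $O(1/N)$.

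(b) Normalize the measure. Invariance under $K_N$ makes $(\Gamma_k/\Gamma_{k+1})_{k\le N}$ independent of $(C,(\Gamma_k)_{k>N})$, with the same law as for a Poisson process. Therefore $\lambda=\lim N/\Gamma_N$ exists in $(0,\infty)$, and $(\lambda\Gamma_k)$ is a unit rate Poisson process independent of $(\lambda,C)$. The array $(\lambda,C_I)_I$ is exchangeable, so the Aldous–Hoover theorem applies. ∎

We also need an entropy inequality that does not depend on the dimension.

**Lemma 2.2.** *Let $K$ be the law of $N$ independent variables with density $\alpha\epsilon^\alpha u^{-1-\alpha}$ on $(\epsilon,\infty)$. If $\phi:[\epsilon,\infty)^N\to[0,1]$ is nonincreasing and locally Lipschitz, then*

$$
K[\phi\log\phi]-K[\phi]\log K[\phi]\le\frac1\alpha\,K\Big[-\sum_i u_i\,\partial_i\phi\Big].
$$

*Proof.* The entropy on the left is at most the sum of the expected entropies in the separate coordinates (Boucheron et al., 2013, Ch. 4). So we may take $N=1$. Since $\phi\le\phi(\epsilon)$, the left side is then at most

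$$
K[\phi]\log\frac{\phi(\epsilon)}{K[\phi]}\le\phi(\epsilon)-K[\phi]=\int_\epsilon^\infty-\phi'(u)\,(\epsilon/u)^\alpha\,du=\frac1\alpha K[-u\phi'].\qquad∎
$$

## 3 Constructions from random measures

Let $\mathcal S$ be the space of finite subsets of a Borel space of dishes. For a finite measure $\xi$ on $\mathcal S$, write $|\xi|$ for its total mass and $\xi(A)$ for the mass of the single set $A$. Put

$$
p_x(\xi)=\xi\{A:x\in A\},\qquad D(\xi)=\{x:p_x(\xi)>0\},\qquad \Sigma(\xi)=\sum_x p_x(\xi).
$$

Also put $\bar p_x(\xi)=\int_{A\ni x}|A|^{-1}\xi(dA)$. Then $\sum_x\bar p_x\le\min(|\xi|,\Sigma)$, so $D(\xi)$ is countable. When $D(\xi)\neq\emptyset$, the numbers $\chi(\xi,x)=\bar p_x/\sum_v\bar p_v$ sum to one. Unless stated otherwise, sums over dishes run over $D(\xi)$.

The **rescaling** $\xi^{x,s}$ multiplies by $s$ the mass on the sets containing $x$. Let $G=\{\xi:|\xi|<1\}$.

For $z\in\mathcal S^n$, write $\cup z=z_1\cup\dots\cup z_n$. A *selector* is a measurable map $\sigma$ with $\sigma(z)\in\cup z$, defined whenever $\cup z\ne\emptyset$. A Borel ordering of the dishes provides countably many selectors that enumerate $\cup z$.

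### 3.1 The Gibbs rule as a scaling identity

The next lemma recognizes when a measure on pairs $(\xi,x)$ arises by summing over the dishes of $\xi$. Its last step is the usual mass transport argument (see Aldous and Lyons, 2007).

**Lemma 3.1.** *Let $\Psi$ be a measure on pairs $(\xi,x)$ with $|\xi|\le1$ and $x\in D(\xi)$. Suppose there are measures $\pi_n$ on $\mathcal S^n$, with $\pi_2(z_1\ne\emptyset)<\infty$, such that for all $n$ and $g$,*

$$
\Psi\Big[\int g(z,x)1\{x\in\cup z\}\,\xi^{\otimes n}(dz)\Big]=\int\sum_{x\in\cup z}g(z,x)\,\pi_n(dz). \tag{3.1}
$$

*Then $\Psi$-almost every $\xi$ is carried by the subsets of $D(\xi)$. Moreover, the measure $\Psi^\circ(F)=\Psi[\chi(\xi,x)F(\xi)]$ satisfies*

$$
\Psi[F(\xi,x)]=\Psi^\circ\Big[\sum_xF(\xi,x)\Big].
$$

*Proof.* Define a measure $\Psi_1$ on tuples $(\xi,z_1,z_2,x_1,x_2)$ by

$$
\Psi_1(H)=\Psi\Big[\int1\{x\in z_1\}\sum_{x_2\in z_2}H(\xi,z_1,z_2,x,x_2)\,\xi^{\otimes2}(dz)\Big].
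$$

Define $\Psi_2$ in the same way, with $x$ in the role of $x_2$ and a sum over $x_1\in z_1$. For $H=g(z_1,z_2,x_1,x_2)\prod_{i=1}^r\xi[h_i]$, equation (3.1) gives

$$
\Psi_1(H)=\int\sum_{x_1\in z_1,\,x_2\in z_2}g\,\prod_{i=1}^r h_i(z_{2+i})\,\pi_{r+2}(dz)=\Psi_2(H).
$$

Both measures are finite on $\{|z_1|+|z_2|\le L\}$. The functions $H$ with bounded $g$ and $h_i$ form a multiplicative generating class, so $\Psi_1=\Psi_2$.

Under $\Psi_2$ we have $x_2\in D(\xi)$. The same therefore holds under $\Psi_1$, which is the first assertion. Testing with $H(\xi,x_1,x_2)/(p_{x_1}p_{x_2})$ gives

$$
\Psi\Big[\sum_vH(\xi,x,v)\Big]=\Psi\Big[\sum_vH(\xi,v,x)\Big].
$$

Take $H(\xi,x,v)=F(\xi,x)\chi(\xi,v)$. ∎

By de Finetti's theorem, an exchangeable sequence $(Z_n)$ in $\mathcal S$ is conditionally i.i.d. given a random probability measure $P$.

**Proposition 3.2.** *Let $\alpha<1$. The sequence obeys the Gibbs rule if and only if the following hold.*

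*(i) Almost surely on $\{D(P)\ne\emptyset\}$, $P$ is carried by the subsets of $D(P)$.*

*(ii) There is a measure $M$ on $G\cap\{D(\xi)\ne\emptyset\}$ such that, for all $F$,*

$$
M\Big[\sum_xF(\xi,x)\Big]=\mathbb E\sum_x p_x(P)\int_0^1F(P^{x,s},x)\,s^{-1-\alpha}\,ds. \tag{3.2}
$$

*Proof.* Let $\Psi(F)$ denote the right side of (3.2). The density of $(P^{x,s})^{\otimes n}$ with respect to $P^{\otimes n}$ is $s^{S_n(x)}$. Integrating over $s$ shows that the left side of (3.1) equals

$$
\mathbb E\sum_{x\in\cup Z_{[n]}}\frac{p_x(P)}{S_n(x)-\alpha}\,g(Z_{[n]},x). \tag{3.3}
$$

Note also that $\mathbb P(x\in Z_{n+1}\mid Z_{[n]})=\mathbb E[p_x(P)\mid Z_{[n]}]$.

Suppose the rule holds, and set $Q_n=0$ on the empty sample. Then (3.1) holds with $\pi_n(dz)=Q_n(z)\,\mathbb P(Z_{[n]}\in dz)$. This measure is finite, because $Q_n\le1/(1-\alpha)$. Lemma 3.1 gives (i) and (ii), with $M=\Psi^\circ$.

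Conversely, assume (i) and (ii). Take $g(z,x)=g_0(z)1\{x=\sigma(z)\}$, where $\sigma$ is a selector and $g_0$ vanishes on the empty sample. Then (3.3) equals $M[\xi^{\otimes n}[g_0]]$, whatever $\sigma$ is. Hence $\mathbb E[p_\sigma(P)\mid Z_{[n]}]/(S_n(\sigma)-\alpha)$ does not depend on $\sigma$, which is (1.1). ∎

### 3.2 Conditioning on the total mass

From now on $\alpha\in(0,1)$. In the model of Section 1.2, represent index $k$ by a single *merged dish* $x_k=(\ell_k,d_k)\in(0,1]\times\mathbb N$, where the labels $\ell_k$ are independent and uniform. With $x_I=\{x_k:k\in I\}$, put

$$
\xi=\sum_IW_I\,y^I\,\delta_{x_I},\qquad\zeta=\sum_IW_{I\cup\{0\}}\,y^I\,\delta_{x_{I\cup\{0\}}}.
$$

Let $\Lambda_W$ be the law of $\xi$, and assume $T=|\xi|<\infty$ almost surely. The Mecke formula (Last and Penrose, 2017, Thm. 4.1) and the exchangeability of the array give

$$
\Lambda_W\Big[\sum_xF(\xi,x)\Big]=\mathbb E\Big[\int_0^\infty F(\xi+u\zeta,x_0)\,\alpha u^{-1-\alpha}\,du;\ T'>0\Big]. \tag{3.4}
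$$

In particular, $T'=|\zeta|<\infty$ almost surely. The weight that makes the total mass one is $u_*=(1-T)/T'$. Define

$$
\Psi_W(F)=\mathbb E\Big[\frac{\alpha u_*^{-1-\alpha}}{T'}\,F(\xi+u_*\zeta,x_0);\ T<1,\ T'>0\Big].
$$

Then $\Psi_W[p_x]=\kappa_W$. Substituting $u=su_*$ in (3.4) yields

$$
\Lambda_W\Big[\sum_xF(\xi,x);\,G\Big]=\Psi_W\Big[p_x\int_0^1F(\xi^{x,s},x)\,s^{-1-\alpha}\,ds\Big]. \tag{3.5}
$$

If $W$ is admissible, the total mass $c_W$ of $\Psi_W^\circ$ satisfies $0<c_W\le\kappa_W/(1-W_\emptyset)<\infty$. We *define* the Poisson–Kingman buffet by drawing $P$ from $\Psi_W^\circ/c_W$, sampling the customers from $P$, and replacing each merged dish by $d_k$ dishes with fresh labels. The next result justifies calling this conditioning on $T=1$.

**Proposition 3.3.** *Let $W$ be admissible. For bounded $g$ vanishing on the empty sample,*

$$
\Psi_W^\circ\big[\xi^{\otimes n}[g]\big]=\lim_{\eta\downarrow0}\frac1\eta\,\Lambda_W\big[\xi^{\otimes n}[g];\ 1-\eta<|\xi|<1\big]. \tag{3.6}
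$$

*The Poisson–Kingman buffet obeys the Gibbs rule.*

*Proof.* Fix a selector $\sigma$. If $|\xi|=1$, then $|\xi^{x,s}|=1-(1-s)p_x$. By (3.5), the expression under the limit equals

$$
\Psi_W\Big[\int g(z)1\{\sigma(z)=x\}\,J_\eta\ \xi^{\otimes n}(dz)\Big],\qquad J_\eta=\frac{p_x}\eta\int_{(1-\eta/p_x)_+}^1s^{S-1-\alpha}\,ds,
$$

where $S\ge1$ is the count of $x$ in $z$. We have $J_\eta\to1$ and $J_\eta\le1/(1-\alpha)$. The limit is therefore

$$
\pi_n(g):=\Psi_W\Big[\int g(z)1\{\sigma(z)=x\}\,\xi^{\otimes n}(dz)\Big],
$$

by dominated convergence if this is finite and by Fatou's lemma otherwise. In particular, $\pi_n$ does not depend on $\sigma$.

Summing over selectors that enumerate $\cup z$ gives (3.1). Choosing $\sigma(z)\in z_1$ whenever possible gives $\pi_2(z_1\ne\emptyset)\le\kappa_W$. Lemma 3.1 now proves (3.6). It also turns (3.5) into (3.2), with $M$ the restriction of $\Lambda_W/c_W$ to $G\cap\{D\neq\emptyset\}$.

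By Proposition 3.2, the merged sequence obeys the rule. Copies of a dish share its count and its predictive probability, so the tower property gives the rule for the buffet itself. ∎

This proves the "if" part of Theorem 1.1.

## 4 The latent sets of dishes

We turn to the converse. Let the allocation obey the rule, with $\gamma=\mathbb E|Z_1|<\infty$, and let $M$ be as in Proposition 3.2.

### 4.1 Reductions

Call a property of $\xi$ **invariant** if it is unchanged by every rescaling with $s>0$. By (3.2), it holds $M$-a.e. exactly when it holds for $P$ almost surely on $\{D(P)\ne\emptyset\}$. Restricting both sides to an invariant event preserves (3.2).

Call two dishes *twins* if they belong to the same sets of positive mass. Classes of twins are finite. Up to null sets, the degenerate outcomes are those where $D(P)$ is empty or consists of one class. We remove them and renormalize.

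Next, merge each class into one dish $(\ell,d)$, where $d$ is its size and $\ell$ is the sum of its labels modulo one. Rescaling any member of a class amounts to rescaling the merged dish. Dividing the test function by $d$ therefore shows that (3.2) holds for the merged measures.

We may thus assume that there are at least two dishes and no twins. Taking $F=p_x$ in (3.2) gives

$$
M(\Sigma)=\frac{1}{1-\alpha}\,\mathbb E\sum_xp_x(P)^2\le\frac\gamma{1-\alpha}<\infty. \tag{4.1}
$$

In particular, $M$ is $\sigma$-finite. The labels are i.i.d. uniform and independent of the unlabelled structure. This remains true under $M$, because $M(F)$ is the right side of (3.2) applied to $\chi F$, and $\chi$ does not involve the labels.

For a tuple $\mathbf x$ of $N$ distinct dishes and $\mathbf r\in(0,\infty)^N$, let $\xi^{\mathbf x,\mathbf r}$ rescale each $x_i$ by $r_i$. If $H$ vanishes unless its first two arguments lie in $G$, then

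$$
M\Big[\sum_{\mathbf x}H(\xi,\xi^{\mathbf x,\mathbf r},\mathbf x)\Big]=(r_1\cdots r_N)^\alpha\,M\Big[\sum_{\mathbf x}H(\xi^{\mathbf x,1/\mathbf r},\xi,\mathbf x)\Big]. \tag{4.2}
$$

For $N=1$, this is the substitution $s\mapsto rs$ in (3.2). In general, apply that case to one coordinate at a time, beginning with those for which $r_i\le1$. Each intermediate measure is dominated by the initial or the final one, so it lies in $G$. The same argument, starting from (3.5), gives (4.2) for $\Lambda_W$.

### 4.2 Replacing one dish by another

The *link* of a finite, possibly empty, set $B$ is $\mathrm{lk}(B)=\{x\notin B:\xi(B\cup\{x\})>0\}$. Write $v\prec x$ if $v\ne x$ and every set of positive mass containing $v$ also contains $x$. The next lemma plays the role that trivial definable closure plays for exchangeable structures in Ackerman et al. (2016).

**Lemma 4.1.** *For $M$-almost every $\xi$, no two dishes satisfy $v\prec x$, and every nonempty link is infinite.*

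*Proof.* If $v\prec x$, then $q=p_x-p_v>0$, since there are no twins. Rescale $x$ by $1/2$ and $v$ by $2$. This fixes $p_v$, halves $q$, maps $G$ into $G$, and has factor one in (4.2). For fixed $L$, put

$$
a_i=M\Big[\sum_{v\prec x}p_v\,1\{\#\{x':v\prec x'\}\le L\}\,1\{2^{-i-1}<q\le2^{-i}\}\Big],\qquad i\ge0.
$$

Then (4.2) gives $a_i\le a_{i+1}$, while $\sum_ia_i\le L\,M(\Sigma)<\infty$. So every $a_i$ is zero. Each $v$ has finitely many $x'\succ v$, and the first assertion follows on letting $L\to\infty$.

For the second, put $\varpi(\xi,\emptyset)=\Sigma(\xi)$, and $\varpi(\xi,B)=\prod_{v\in B}\bar p_v(\xi)$ for $B\ne\emptyset$. These quantities increase with $\xi$. On $G$,

$$
\sum_B\varpi(\xi,B)\le\Sigma+\exp\Big(\sum_v\bar p_v\Big)-1\le3\Sigma.
$$

Let

$$
F(\xi,x)=\sum_B1\{x\in\mathrm{lk}(B),\ |\mathrm{lk}(B)|\le L\}\,\varpi(\xi^{x,0},B).
$$

Then $M[\sum_xF]\le3L\,M(\Sigma)<\infty$. But $F$ is unchanged by rescaling $x$, and $\int_0^1s^{-1-\alpha}ds=\infty$. By (3.2), $M[\sum_xF]$ is either zero or infinite, so it is zero.

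By the first assertion, every dish other than $x$ belongs to $D(\xi^{x,0})$. Hence $\varpi(\xi^{x,0},B)>0$ whenever $x\in\mathrm{lk}(B)$. Letting $L\to\infty$ finishes the proof. ∎

There are countably many nonempty links, and the labels are independent and uniform. So, $M$-a.e., each nonempty link has infinitely many labels in every interval. Replacing dishes one at a time gives the following property.

**(R)** *In a set of positive mass, any chosen members can be replaced by dishes with labels in a prescribed interval so that the mass remains positive.*

## 5 Recovering the weights and the array

### 5.1 Weights relative to a reference set

Fix $\delta\in(0,1/2]$, and let $R$ be the set of dishes with labels at most $\delta$. For the infinitely many dishes $x\notin R$, define

$$
y_x=\sum_{B\subset R}\xi(B\cup\{x\}).
$$

These numbers are positive by (R), and their sum is less than one. Rescaling $x\notin R$ by $s$ multiplies $y_x$ by $s$ and changes no other $y_v$. By (3.2), there are no ties $M$-a.e.

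List these dishes as $x_1,x_2,\dots$, with weights $y_1>y_2>\cdots$. Let $C_I$ be the finite measure

$$
C_I(B)=\xi(B\cup x_I)/y^I,\qquad B\subset R,
$$

and record the multiplicity of $x_k$ along with $C_{\{k\}}$.

The pair $\omega=(y,C)$ determines $\xi$ apart from the labels of the $x_k$. Those labels are i.i.d. uniform on $(\delta,1]$ and independent of $\omega$. We identify a measure on pairs $\omega$ with the measure on $\xi$ obtained by attaching such labels. For a general $\omega$, the mass $|\xi|$ may be infinite. Put

$$
\phi=\frac{(1-|\xi|)_+}{1-\xi(\emptyset)}\in[0,1],\qquad c_0=(1+1/\alpha)\,M(\Sigma),
$$

with $\phi=0$ outside $G$.

**Proposition 5.1.** *There is a $\sigma$-finite measure $m_\delta$ on stable array laws with $\Pi(G)>0$ such that*

$$
M=\int\Pi(\,\cdot\cap G)\,m_\delta(d\Pi),\qquad\int\Pi[(1-|\xi|)_+]\,\log\frac1{\Pi(\phi)}\ m_\delta(d\Pi)\le c_0. \tag{5.1}
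$$

*Proof.* *Step 1: reversibility.* A step of $K_N$ rescales the $N$ dishes of largest weight. For $H$ supported on $G\times G$, the integral of $H$ against $M(d\omega)K_N(\omega,d\omega')$ is

$$
\frac1{N!}\int M\Big[\sum_{\mathbf x}1_E\,H(\xi,\xi^{\mathbf x,\mathbf r})\prod_{i=1}^N\alpha y_{N+1}^\alpha\,(r_iy_{x_i})^{-\alpha}\Big]\prod_{i=1}^N\frac{dr_i}{r_i}.
$$

Here $E$ is the event that $\mathbf x$ lists, in some order, the $N$ heaviest dishes outside $R$ in both $\xi$ and $\xi^{\mathbf x,\mathbf r}$. Apply (4.2) and substitute $\mathbf r\mapsto1/\mathbf r$. The result is the same expression with the arguments of $H$ exchanged. So $M(d\omega)K_N(\omega,d\omega')1_G(\omega')$ is symmetric.

On $G$ we have $K_N1_G>0$, because lowering weights does not leave $G$. Taking $H(\omega,\omega')=F(\omega')/K_N1_G(\omega)$ on $G\times G$ gives

$$
M(F)=M\Big[\frac{K_N(F1_G)}{K_N1_G}\Big]. \tag{5.2}
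$$

*Step 2: the cost of staying in $G$.* Let $b=1-\xi(\emptyset)$, which $K_N$ preserves. For $\omega\in G$, the total mass is a polynomial with finite nonnegative coefficients in the fresh weights $u_1,\dots,u_N$. Lemma 2.2 therefore applies to $\phi$. Almost everywhere,

$$
-\sum_iu_i\partial_i\phi\le\frac{\Sigma1_G}b,\qquad\phi\log\frac1\phi\le(1-\phi)1_G\le\frac{\Sigma1_G}b.
$$

It follows that

$$
b\,K_N\phi\,\log\frac1{K_N\phi}\le(1+1/\alpha)\,K_N(\Sigma1_G).
$$

Divide by $K_N1_G$, integrate against $M$, and use (5.2) on both sides. We obtain $M[(1-|\xi|)\log(1/K_N\phi)]\le c_0$. With $\phi_\infty=\limsup_NK_N\phi$, Fatou's lemma gives

$$
M\big[(1-|\xi|)\log(1/\phi_\infty)\big]\le c_0. \tag{5.3}
$$

In particular, $\phi_\infty>0$ holds $M$-a.e.

*Step 3: extension beyond $G$.* Put $\bar M_N(F)=M[K_NF/K_N1_G]$. This measure is invariant under $K_1,\dots,K_N$, and by (5.2) its restriction to $G$ is $M$. Consequently,

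$$
\bar M_N(F)=\bar M_{N+1}\Big[1_G\,\frac{K_NF}{K_N1_G}\Big]=\bar M_{N+1}[F;\,K_N1_G>0].
$$

Thus $\bar M_N$ increases to a measure $\bar M$ that is invariant under all $K_N$ and agrees with $M$ on $G$.

Let $\rho=\Sigma(C_\emptyset)$. It is positive $M$-a.e. by (R). Both $\rho$ and $\phi_\infty$ are preserved by every $K_N$, so $\rho\phi_\infty>0$ also holds $\bar M$-a.e. The maximal inequality for the reverse martingale $K_N(\rho\phi)=\rho K_N\phi$ gives

$$
t\,\bar M(\rho\phi_\infty>t)\le\bar M(\rho\phi)\le M(\Sigma)<\infty.
$$

This inequality does not require $\bar M$ to be finite: decompose according to the last $N\le N_0$ at which the martingale exceeds $t$, and let $N_0\to\infty$.

Splitting by the value of $\rho\phi_\infty$ writes $\bar M$ as a countable sum of finite invariant measures. By Lemma 2.1(b), $\bar M=\int\Pi\,m_\delta(d\Pi)$. By Lemma 2.1(a), $\phi_\infty=\Pi(\phi)$ holds $\Pi$-a.s. So $\Pi(G)>0$ for almost every $\Pi$, and (5.3) becomes the bound in (5.1). ∎

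### 5.2 Removing the reference set

The bound in (5.1) is uniform in $\delta$, which allows us to let $\delta\downarrow0$. Write $\xi_\delta$ for the restriction of $\xi$ to sets whose labels all exceed $\delta$.

*Step 1: a parameter that does not depend on $\delta$.* Let $\Pi$ be a component of (5.1), with Poisson rate $\lambda$. The event $\{|\xi|<\infty\}$ is preserved by every $K_N$, so it has $\Pi$-probability one. Under $\Pi$, the law of $\xi_\delta$ is the same as under $\Lambda_\Pi:=\Lambda_W$, where

$$
W_I=\Big(\frac{\lambda}{1-\delta}\Big)^{|I|/\alpha}C_I(\emptyset)
$$

and the multiplicities are those recorded in $C$. We do not yet know that $T<\infty$ for this $W$.

For an interval $J$, form $\xi\langle J\rangle$ as follows. Keep the sets whose labels all lie in $J$, multiply the mass of $A$ by $|J|^{-|A|/\alpha}$, and map $J$ affinely onto $(0,1]$. Under any $\Lambda_W$, disjoint intervals give independent copies of $\xi$, by Poisson thinning and dissociation. Taking $J=(1/2,1]$ shows that $\Lambda_\Pi$ is carried by the Borel space of measures with $\int2^{-|A|/\alpha}\xi(dA)<\infty$.

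On this space, let $\hat\Lambda(\xi)$ be the limiting empirical distribution of $\xi\langle J_i\rangle$, where $J_i=(1-2^{-i},1-2^{-i-1}]$ for $i\ge1$. The function $\hat\Lambda$ does not depend on $\delta$. By the law of large numbers, $\hat\Lambda=\Lambda_\Pi$ holds $\Pi$-a.s.

*Step 2: a uniform lower bound.* Let $w=\min(\Sigma,1)(1-|\xi|)_+$. The measure $\mu=wM$ is finite and equivalent to $M$. For each $\delta$, it is the second marginal of

$$
\mu_\delta(d\Pi,d\xi)=w(\xi)\,\Pi(d\xi)\,m_\delta(d\Pi).
$$

We claim that

$$
\varepsilon(t):=\sup_\delta\mu_\delta(\Pi(w)<t)\longrightarrow0\qquad(t\downarrow0). \tag{5.4}
$$

By (5.1), $\mu_\delta(\Pi(\phi)<t)\le c_0/\log(1/t)$ for $t<1$. For $\eta\le1$, we also have, $\mu_\delta$-a.e.,

$$
\Pi(w)\ge\eta\,(1-\xi(\emptyset))\,\big[\Pi(\phi)-\hat\Lambda\{\xi':\Sigma(\xi'_{1/2})<\eta\}\big].
$$

The joint distribution of $(\xi(\emptyset),\hat\Lambda)$ under $\mu_\delta$ does not depend on $\delta$. So (5.4) follows once we know that $\hat\Lambda\{\Sigma(\xi'_{1/2})=0\}=0$ holds $\mu$-a.e.

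By (R) and (5.1), almost every $\Lambda_\Pi$ gives positive probability to $\{\Sigma>0\}$. Under $\Lambda_\Pi$, the intervals $J_i\subset(1/2,1]$ provide infinitely many independent trials of this event. This proves the claim.

*Step 3: absolute continuity.* We have $\Lambda_\Pi(|\xi_\delta|\le1)\ge\Pi(w)$. Letting $\delta\downarrow0$ and using (5.4), we find that $\hat\Lambda(|\xi'|\le1)>0$ holds $\mu$-a.e. The zero–one law in Lemma 2.1(a) shows that the total mass is finite $\hat\Lambda$-a.s. Thus

$$
\nu:=\int\hat\Lambda(\xi)\,\mu(d\xi)=\int\Pi(w)\,\Lambda_\Pi\ m_\delta(d\Pi)
$$

is a finite measure and a mixture of laws $\Lambda_W$ with $T<\infty$ almost surely.

If an event $E$ is determined by $\xi_\delta$, then

$$
\mu(E)=\int\Pi(w1_E)\,m_\delta(d\Pi)\le\varepsilon(t)+\int_{\Pi(w)\ge t}\Lambda_\Pi(E)\,m_\delta(d\Pi)\le\varepsilon(t)+\frac{\nu(E)}t.
$$

As $\delta$ varies, these events form a generating algebra. The inequality extends to all events by the monotone class theorem. By (5.4), $\mu\ll\nu$. Hence $M=h\nu$ for a finite function $h$ vanishing outside $G$.

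*Step 4: the density is constant on components.* Both $M$ and $\nu$ satisfy (4.2). Comparing the two identities gives, for each $\mathbf r$ and $\nu$-almost every $\xi$,

$$
h(\xi^{\mathbf x,\mathbf r})=h(\xi)\quad\text{for all }\mathbf x\text{ such that both measures lie in }G.
$$

By Fubini's theorem, for almost every component $\Lambda_W$ of $\nu$, this holds $\Lambda_W$-a.s. for every $N$ and Lebesgue-almost every $\mathbf r$.

Realize $\Lambda_W$ as the image of a stable array law, with the labels and multiplicities included in the array. A step of $K_N$ rescales at most $N$ dishes, by factors that have a joint density. With $h'=h/(1+h)$, we get

$$
h'\,K_N1_G=K_N(h'1_G)\quad\text{a.s. on }G.
$$

Let $N\to\infty$ and apply Lemma 2.1(a). It follows that $h$ is $\Lambda_W$-a.s. constant on $G$. Absorbing this constant into the mixing measure gives

$$
M=\int\Lambda_W(\,\cdot\cap G)\,m(dW). \tag{5.5}
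$$

*Proof of Theorem 1.1, concluded.* If $|\xi|=1$, then $\xi$ and $s$ can be recovered from $(\xi^{x,s},x)$. Given $F$, we may therefore define

$$
\tilde F(\xi^{x,s},x)=(1-\alpha)\,s\,F(\xi,x)/p_x(\xi).
$$

Applying (3.2), (5.5) and (3.5) to $\tilde F$ gives

$$
\mathbb E\sum_xF(P,x)=\int\Psi_W(F)\,m(dW).
$$

The choice $F=p_x$ shows that $\int\kappa_W\,m(dW)\le\gamma$. Parameters with $\kappa_W=0$ contribute nothing, and almost all others are admissible. The choice $F(\xi,x)=\chi(\xi,x)F_0(\xi)$ shows that the law of $P$ is $\int\Psi_W^\circ\,m(dW)$. Restoring the twins and the degenerate part completes the proof. ∎

## 6 Special cases

Suppose an invariant property holds for $P$ almost surely. By (5.5), it holds on $G$ under almost every contributing $\Lambda_W$. By the zero–one law, it then holds $\Lambda_W$-a.s. Invariant structural assumptions therefore pass to the components in Theorem 1.1.

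### 6.1 Partitions and graphs

Suppose every customer takes exactly one dish. Then only singletons of multiplicity one carry mass. The nonzero points $y_kW_{\{k\}}$ form a Poisson process with intensity $\lambda\alpha y^{-1-\alpha}dy$, where $\lambda=\mathbb EW_{\{1\}}^\alpha$. Conditioning their sum to be one gives the Poisson–Kingman partitions. We recover the case $\alpha\in(0,1)$ of Gnedin and Pitman (2006, Thm. 12).

Suppose instead that every customer takes exactly two dishes. The allocation is then a loopless edge-exchangeable multigraph (Cai et al., 2016; Crane and Dempsey, 2018; Janson, 2018). The rule says that the next edge meets each existing vertex with probability proportional to its degree minus $\alpha$. Here $W_I=0$ unless $\sum_{k\in I}d_k=2$, and the moment condition is automatic.

**Corollary 6.1.** *Let $\alpha\in(0,1)$. The loopless edge-exchangeable multigraphs obeying (1.1) are exactly the mixtures of the following:*

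- *a sequence of disjoint edges;*
- *one edge repeated forever;*
- *admissible Poisson–Kingman buffets in which the edge $\{k,l\}$ has probability $y_ky_l\,f_2(U_{\{k\}},U_{\{l\}},U_{\{k,l\}})$ when $d_k=d_l=1$, and each index with $d_k=2$ is an isolated pair of vertices chosen with probability $y_k\,f_1(U_{\{k\}})$.*

Thus exchangeability of the edges and preferential attachment together force a degree-corrected graphon structure with stable weights.

Admissible parameters are plentiful. By (3.4), $\kappa_{W/t}\,dt=\mathbb E[\Sigma(\xi);\,T\in dt]$. Suppose $W$ is bounded, vanishes on all sufficiently large sets, and is not almost surely zero on all nonempty sets. Then $T<\infty$, and $0<\Sigma\le cT$ for a constant $c$. So $W/t$ is admissible for almost every $t$ under the law of $T$.

### 6.2 Feature frequency models

In a *feature frequency model*, dishes are taken independently given their frequencies $p_k$, possibly along with a Poisson number of dishes that never recur (Broderick et al., 2013).

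For $\lambda,t>0$, take $W_I=e^{-t}\lambda^{|I|/\alpha}$ and $d\equiv1$. This gives the frequency model whose odds $o_k=p_k/(1-p_k)$ are Poisson with intensity $\lambda\alpha o^{-1-\alpha}do$, conditioned on

$$
L:=\sum_k\log(1+o_k)=t,\qquad\text{that is,}\qquad\prod_k(1-p_k)=e^{-t}.
$$

Call it the *conditioned stable buffet* with parameters $(\lambda,t)$.

The variable $L$ is infinitely divisible without drift, and its Lévy density is asymptotic to $\lambda\alpha x^{-1-\alpha}$ at zero. So $\mathbb P(L<t)>0$, and $L$ has an integrable characteristic function and a bounded density. It follows that

$$
\kappa_W=\alpha\lambda\,\mathbb E[(e^{t-L}-1)^{-\alpha};\,L<t]\in(0,\infty).
$$

Every pair $(\lambda,t)$ is therefore admissible.

**Corollary 6.2.** *Let $\alpha\in(0,1)$. A feature frequency model with $\mathbb E|Z_1|<\infty$ obeys (1.1) if and only if it is a mixture of degenerate models and conditioned stable buffets.*

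*Proof.* Sufficiency is Proposition 3.3. For necessity, consider the nondegenerate part. All dishes recur, by Proposition 3.2(i). A dish of frequency one would dominate every dish outside its class of twins, contrary to Lemma 4.1. So there are no twins, $P(\emptyset)>0$, and $P(A)=P(\emptyset)\prod_{x\in A}o_x$.

This product form is invariant, so it passes to the components. In each component the odds are $y_kW_{\{k\}}/W_\emptyset$, whose nonzero values form a stable Poisson process. Finally, set $e^{-t}=W_\emptyset$. ∎

In the stable IBP, the odds have intensity proportional to $o^{-1-\alpha}(1+o)^{-\theta}$ (compare James et al., 2015). This is the tilt of the stable process by $e^{-\theta L}$, or equivalently by $T^{-\theta}$. The stable IBP thus occupies the position that the Pitman–Yor process occupies among Gibbs-type partitions.

Under a mixture of stable IBPs, $L$ has no atom in $(0,\infty)$. Each conditioned stable buffet is therefore singular to every such mixture.

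### 6.3 The sequential scheme of Heaukulani and Roy

Consider a Gibbs-type partition with weights $V_{n,k}$, block counts $B_n$, and first block frequency $P_1$. In the scheme of Heaukulani and Roy (2020, §1.2), the first customer takes a Poisson$(\gamma)$ number of dishes. Customer $n+1$ takes old dishes independently according to (1.1), with the deterministic factor $Q_n=\mathbb E[V_{n+1,B_n}/V_{n,B_n}]$. That customer also takes a Poisson number of new dishes with mean $\gamma\,\mathbb E(1-P_1)^n$.

**Proposition 6.3.** *Suppose the partition is neither almost surely one block nor almost surely all singletons. If this scheme is exchangeable, then the partition is of Pitman–Yor type.*

*Proof.* The hypothesis gives $0<(1-\alpha)Q_1<1$. Consider the dishes taken by all of the first $n$ customers. Equate the expected number taken by customer $n+1$ but not $n+2$ with the expected number taken by $n+2$ but not $n+1$. Inductively,

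$$
Q_n\,[1-(n+1-\alpha)Q_{n+1}]=[1-(n-\alpha)Q_n]\,Q_{n+1}.
$$

Hence $Q_{n+1}=Q_n/(1+Q_n)$, and $Q_n=1/(n+\theta)$ for some $\theta>-\alpha$.

Among $n+1$ customers, equate the expected numbers of dishes taken only by the last and only by the first. This gives

$$
\mathbb E(1-P_1)^n=\frac{(\theta+\alpha)_n}{(\theta+1)_n},
$$

where $(a)_n$ is the rising factorial. So $P_1\sim\mathrm{beta}(1-\alpha,\theta+\alpha)$. Since $(1-\alpha)_{n-1}V_{n,1}=\mathbb EP_1^{n-1}$, the weights $V_{n,1}$ are the Pitman–Yor ones. The recursion $V_{n+1,k+1}=V_{n,k}-(n-\alpha k)V_{n+1,k}$ determines the rest. ∎

The random measure construction in that paper is exchangeable for every Gibbs-type partition. Its identification with the sequential scheme, in their §3.2, replaces a ratio of expectations by the expectation of a ratio. Proposition 6.3 shows that the two models differ in general.

## 7 Conclusion

For $\alpha\in(0,1)$ and a finite mean number of dishes per customer, the Gibbs rule determines the latent structure of a nondegenerate exchangeable feature allocation. Its components consist of stable weights, an independent exchangeable array of interactions, and a conditioning on total mass. Gibbs-type partitions, stable Indian buffets and edge-exchangeable preferential attachment graphs correspond to different arrays and mixing measures.

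Proposition 3.2 holds for every $\alpha<1$ without a moment condition. For $\alpha<0$ and finite mean, taking $F=1$ in (3.2) shows that only finitely many dishes recur. We have not given an explicit representation for $\alpha\le0$. Nor have we treated an infinite mean, where (4.1) and the entropy bound are unavailable. Posterior inference for Poisson–Kingman buffets also remains to be developed.
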